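# Prior-independent Auctions for Agents with Unequal Budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study welfare maximization for agents who have different budgets and whose values are drawn i.i.d. from an unknown distribution. We assume neither regularity of the distribution nor symmetry of the feasibility constraint. For public budgets and any polymatroid constraint, the polyhedral clinching auction obtains at least half the expected welfare of the best dominant-strategy mechanism tailored to the distribution. No prior-independent dominant-strategy mechanism guarantees more than half for all budgets, even with two agents and one item. In this worst-case sense the clinching auction is an optimal prior-independent mechanism. Against the best Bayesian incentive compatible mechanism it is a 4.75-approximation, and a second auction for polymatroids is a 9.5-approximation even when budgets are private. For public budgets and any convex downward-closed constraint, we give a prior-independent dominant-strategy auction within a constant factor of the best dominant-strategy mechanism. This last constant is large, and we make no claim of computational efficiency.

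## 1 Introduction

The less an auction needs to know about its bidders, the more widely it can be used. When utility is linear in money, the Vickrey-Clarke-Groves mechanism maximizes welfare with no such knowledge. Budgets change this. An agent cannot demonstrate a value by a payment she cannot afford, so the designer must choose whom to screen and at what prices, and the best choice depends on the distribution of values. This paper asks how much welfare is lost by not knowing that distribution.

Devanur, Ha, and Hartline (2013) gave an answer for fully symmetric settings. With a common budget, in a position auction, the clinching auction obtains half of the optimal envy-free welfare. They observed that their benchmark loses its justification without symmetry, and that asymmetric environments are a challenge even without budgets. The clinching auction itself needs no symmetry: Goel, Mirrokni, and Paes Leme (2015) define it for all budgets and all *ordinal* (polymatroid) environments. To our knowledge, no comparison of its welfare with that of the optimal mechanism was known in this generality.

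We allow arbitrary budgets and asymmetric feasibility constraints, and we compare directly with the best mechanism that knows the distribution. The one symmetry we keep is that values are i.i.d. Some such assumption is needed. Suppose $n$ agents with budget 1 and a large value $M$ compete for one item. Some agent gets at most $1/n$ of it, and in a truthful mechanism she gets at most $1/n+1/M$ however high her value rises. A designer who knew that her value was by far the highest would give her the item.

Our first aim is to find the exact value of knowing the distribution in ordinal environments. Unequal budgets create a new difficulty. A rich agent can clinch supply cheaply and shut out poor agents whom the optimal mechanism would serve, so no agent-by-agent guarantee is possible. We compare the prices at which supply is sold instead. We collect everything that the optimal mechanism allocates and the clinching auction does not into a *deficit rule*. On every valuation profile, and above every price, the clinching auction sells at least as much as the deficit rule. With i.i.d. values this implies that it has at least as much welfare.

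Our second aim is a guarantee for *cardinal* (general downward-closed) environments, where clinching is unavailable. One would like to estimate the distribution and run a mechanism designed for the estimate. But such a mechanism may behave badly on inputs from a slightly different distribution. We give a truthful way to feed it exactly the distribution it was designed for.

**Summary of Results.** All results concern expected welfare for i.i.d. values with finite mean. Budgets are public unless stated otherwise.

- In every ordinal environment, the clinching auction is a 2-approximation to the optimal dominant-strategy mechanism (Theorem 4.1).
- No prior-independent dominant-strategy mechanism achieves a factor below 2 for all budgets, even with two agents and one item (Theorem 4.2).
- In every ordinal environment, the clinching auction is a $3e/(e-1)<4.75$ approximation to the optimal Bayesian incentive compatible mechanism (Theorem 4.3). We do not know whether the true factor here is also 2.
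- In every ordinal environment with private budgets, a prior-independent dominant-strategy auction is a 9.5-approximation to the optimal Bayesian mechanism that knows the budgets (Theorem B.1).
- In every cardinal environment, a prior-independent dominant-strategy auction is a 2700-approximation to the optimal dominant-strategy mechanism. The same holds with Bayesian incentive compatibility on both sides (Theorem 5.1). These auctions solve programs of exponential size.

**Related Work.** The clinching auction is due to Ausubel (2004). Dobzinski, Lavi, and Nisan (2012) adapted it to budgets, and Goel et al. (2015) extended it to polymatroids. Their criterion is Pareto optimality. Dobzinski and Paes Leme (2014) introduced *liquid welfare*, which caps each agent's contribution at her budget and can be arbitrarily smaller than welfare.

The closest results all assume a common budget and a symmetric environment. Ha (2026) improved the factor 2 of Devanur et al. (2013), against the envy-free benchmark, to $e/(e-1)$ by averaging clinching auctions with scaled budgets. Both guarantees hold on every valuation profile, whereas ours hold in expectation. Theorem 4.2 shows that no such improvement exists in our setting. For a single item, Feng and Hartline (2018) showed that clinching approximates the Bayesian optimal welfare within $e$ under a regularity assumption and within $2e\approx5.44$ in general. Theorem 4.3 improves the latter bound while removing the common budget and the single item.

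For a known distribution, Maskin (2000) and Boulatov and Severinov (2021) characterize optimal single-item mechanisms with equal and unequal budgets, respectively. Chawla, Malec, and Malekian (2011) and Feng, Hartline, and Li (2023) give prior-dependent approximations.

We borrow several techniques. Splitting the optimum into a matched part and a remainder follows Hartline and Roughgarden (2009). Lemma 4.1 is a correlation gap bound in the manner of Calinescu et al. (2007) and Yan (2011). Section 5 draws on random sampling (Goldberg, Hartline, and Wright, 2001), cross-checking (Ha and Hartline, 2012), and surrogate types (Hartline, Kleinberg, and Malekian, 2011; Hartline and Taggart, 2019).

**Organization.** Section 2 gives the model, and Section 3 expresses welfare in terms of unsold supply. Sections 4 and 5 treat ordinal and cardinal environments. Private budgets are treated in Appendix B.

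## 2 Preliminaries

**Incentives.** There is a set $N$ of $n\ge2$ agents. Agent $i$ has a private value $v_i\ge0$ and a budget $B_i>0$. Her utility for allocation $x_i$ and payment $P_i$ is $v_ix_i-P_i$ if $P_i\le B_i$, and $-\infty$ otherwise. Mechanisms accept all nonnegative bids and always charge payments in $[0,B_i]$. As in Devanur et al. (2013), with public budgets a randomized mechanism is identified with its expected allocation and payments.

A mechanism is *dominant-strategy incentive compatible* (DSIC) if truthful bidding is optimal and gives nonnegative utility whatever the others bid. It is *Bayesian incentive compatible* (BIC) if this holds in expectation over the others' values.

Let $a(v)$ and $P(v)$ be an agent's allocation and payment as functions of her bid, with the other bids fixed (DSIC) or averaged out (BIC). By Myerson (1981), $a$ is nondecreasing and $P(v)-P(0)=v\,a(v)-\int_0^v a$. Hence
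$$P(v)-P(v')\ge v'\,(a(v)-a(v'))\qquad\text{for } v\ge v'. \tag{1}$$
Since payments lie in $[0,B_i]$, we also have for all $v,p\ge 0$
$$p\,a(v)\le B_i+\int_0^p a,\qquad\text{and so}\qquad a(v)-a(p)\le B_i/p. \tag{2}$$
Throughout, $B_i/0=\infty$.

**Feasibility.** A *cardinal environment* is a nonempty, compact, convex, downward-closed set $\mathcal X\subseteq[0,1]^n$ of feasible allocations. Write $x(T)=\sum_{i\in T}x_i$. The environment is *ordinal* if
$$\mathcal X=\{x\ge0: x(T)\le f(T)\text{ for all }T\subseteq N\}$$
for a monotone submodular $f$ with $f(\emptyset)=0$. In that case define, for $w\ge 0$,
$$\rho(w)=\max\{z(N):z\in\mathcal X,\ z\le w\}.$$
We use three standard facts (Edmonds, 1970).

- (P1) $\rho(w)=\min_T\,[f(T)+w(N\setminus T)]$.
- (P2) Every feasible $z\le w$ can be raised to a feasible $z'\le w$ with $z'(N)=\rho(w)$. Any such $z'$ has $z'_i\ge\rho(w)-\rho(0,w_{-i})$.
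- (P3) The gain in $\rho$ from raising a coordinate by a given amount is nonincreasing in $w$.

The *room* for agent $i$ is $h_i(w)=\rho(1,w_{-i})-\rho(0,w_{-i})$. It is nonincreasing in $w_{-i}$, and by (P1),
$$\rho(c,w_{-i})-\rho(0,w_{-i})=\min\{c,h_i(w)\}. \tag{3}$$

**Bayesian Benchmarks.** Values are i.i.d. from a distribution $F$ with finite mean. We write $v_i=V(u_i)$, where $V$ is nonincreasing and the *quantiles* $u_i$ are independent and uniform on $(0,1]$.

Welfare is $\mathbf E\sum_i v_ix_i$. Let $\mathrm{OPT}$ and $\mathrm{OPT}^{\mathrm B}$ be its suprema over DSIC and BIC mechanisms, respectively. These mechanisms may depend on $F$. A *prior-independent* mechanism may not. It is a $\beta$-approximation to a benchmark if its welfare is at least $1/\beta$ times the benchmark for every $F$.

## 3 Welfare and Unsold Supply

Our auctions break ties uniformly at random. To express this, give agent $i$ a random tag $\tau_i\in[0,1]$ and call $\theta_i=(v_i,\tau_i)$ her *type*. Types are ordered lexicographically. An ascending clock runs through all types, and its *price* is its first coordinate. Agent $i$ is *active* at clock position $\theta$ if $\theta_i\ge\theta$.

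Outcomes depend on tags only through the order of tied agents. In the analysis we may therefore take $\theta_i=\theta(u_i)$, where $\theta(u)=(V(u),1-u)$.

A *rule* $r$ specifies, for each $i$ and $\theta_{-i}$, a nondecreasing function $r_i(\theta)\in[0,1]$. We suppress the dependence on $\theta_{-i}$. A rule need not be feasible. Let $\bar r_i(u)=\mathbf E\,r_i(\theta(u))$, and define
$$W(r)=\mathbf E\sum_i v_i\,r_i(\theta_i),\qquad Q_r(s)=\sum_i\int_0^s\bar r_i(u)\,du,$$
$$S_r(s)=\mathbf E\sum_i\big(r_i(\theta_i)-r_i(\theta(s))\big)^+=\sum_i\int_0^s\big(\bar r_i(u)-\bar r_i(s)\big)\,du.$$
The last equality uses independence. We think of $S_r(s)$ as the supply that $r$ has yet to sell when the clock is at $\theta(s)$. The next lemma shows that a rule that sells more, and sells it later, has more welfare.

**Lemma 3.1.** *For every rule $r$ and every $q\in(0,1]$,*
$$W(r)=\int_0^\infty Q_r(\Pr[v_1>t])\,dt,\qquad \frac{Q_r(q)}q=Q_r(1)+\int_q^1\frac{S_r(s)}{s^2}\,ds.$$

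*Proof.* For the first identity, write $v_i=\int_0^\infty\mathbf 1[v_i>t]\,dt$. For the second, $S_r(s)=Q_r(s)-sQ_r'(s)$ almost everywhere, so the derivative of $Q_r(s)/s$ is $-S_r(s)/s^2$. ∎

## 4 Welfare approximation for ordinal environments

We first isolate the property of the clinching auction that we need. We then compare the auction with each benchmark.

### 4.1 The clinching auction with unequal budgets

We state the auction of Goel et al. (2015) with a continuous clock, in terms of total quantities.

**Definition 4.1 (Clinching Auction).** Each agent has a *holding* $x_i$ and a *claim* $y_i$.

1. At price $p$, an active agent's claim is $y_i=\min\{1,(B_i+\int_0^p x_i)/p\}$, where the integral is over past prices.
2. An agent's holding is the supply that the others' claims cannot absorb: $x_i=f(N)-\rho(0,y_{-i})$.
3. Each increase in a holding is paid for at the current price.
4. When the clock passes her type, an agent leaves with her holding, and her claim is fixed at that holding.

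By price $p$ an active agent has paid $px_i-\int_0^px_i$. Her claim is thus her holding plus what her remaining budget can buy, capped at 1.

For fixed $\theta_{-i}$, let $x_i(\theta)$ and $y_i(\theta)$ be agent $i$'s holding and claim at position $\theta$ if she is still active there. Her final allocation is $x_i(\theta_i)$.

**Proposition 4.1.** *The clinching auction is feasible and DSIC, respects the budgets, and allocates $f(N)$ in total. Moreover, fix the types and a clock position $\theta$. Suppose that $z\in\mathcal X$ has $z_i\le y_i(\theta)$ for active agents and $z_i=0$ for the others. Then*
$$\sum_i\big(z_i-x_i(\theta)\big)^+\le\sum_i\big(x_i(\theta_i)-x_i(\theta)\big)^+. \tag{4}$$

The first sentence is due to Goel et al. (2015). Appendix A proves the whole proposition for the continuous clock.

### 4.2 The optimal prior-independent approximation

**Theorem 4.1.** *For every ordinal environment, all public budgets, and i.i.d. values, the clinching auction is a 2-approximation to $\mathrm{OPT}$.*

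*Proof.* Let $a$ be the allocation rule of any DSIC mechanism, viewed as a rule that ignores tags. Define the *deficit rule* by
$$d_i(\theta)=\sup_{\theta'\le\theta}\big(a_i(\theta')-x_i(\theta')\big)^+.$$
It is nondecreasing and $a\le x+d$. It therefore suffices to show $W(d)\le W(x)$. By Lemma 3.1, this follows from $Q_d(1)\le Q_x(1)$ and $S_d\le S_x$.

The first inequality holds because
$$\sum_i d_i(\theta_i)\le\sum_i a_i(\theta_i)\le f(N)=\sum_i x_i(\theta_i).$$

For the second, fix the types and a clock position $\theta$ with price $p$. Let $\delta_i=(d_i(\theta_i)-d_i(\theta))^+$. Set $z_i=x_i(\theta)+\delta_i$ if $\delta_i>0$, and $z_i=0$ otherwise. We check that (4) applies to $z$.

Suppose $\delta_i>0$. Then $i$ is active, and the supremum defining $d_i(\theta_i)$ can be restricted to $\theta<\theta'\le\theta_i$. By monotonicity of $a_i$ and $x_i$, we get $d_i(\theta_i)\le a_i(\theta_i)-x_i(\theta)$. That is,
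$$z_i\le a_i(\theta_i)-d_i(\theta). \tag{5}$$
So $z$ lies below the mechanism's allocation on this profile, and $z\in\mathcal X$.

At all positions before $\theta$ we have $a_i\le x_i+d_i(\theta)$. Combining this with (5) and (2) gives
$$p\,z_i\le B_i+\int_0^p a_i-p\,d_i(\theta)\le B_i+\int_0^p x_i.$$
Since also $z_i\le1$, we have $z_i\le y_i(\theta)$.

Now (4) gives $\sum_i\delta_i\le\sum_i(x_i(\theta_i)-x_i(\theta))^+$. Taking $\theta=\theta(s)$ and then expectations yields $S_d(s)\le S_x(s)$. ∎

The proof gives $Q_a\le 2Q_x$ everywhere. So for every threshold $t$, the agents with value above $t$ together receive at least half the expected service that any DSIC mechanism could give them.

The factor 2 cannot be improved by changing the auction.

**Theorem 4.2.** *For every $\beta<2$ there are public budgets for two agents and one item such that no prior-independent DSIC mechanism is a $\beta$-approximation to $\mathrm{OPT}$.*

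*Proof.* Fix an integer $k\ge2$, let $B_1=k^{2k+1}$ and $B_2=1$, and consider any DSIC mechanism $x$. The function $g(v)=\sup_{v_2\ge k}x_1(v,v_2)$ is nondecreasing with values in $[0,1]$. By the pigeonhole principle, some $c\in\{k,k^3,\dots,k^{2k-1}\}$ has $g(k^2c)\le g(c)+1/k$.

Let each value be $k^2c$ with probability $1/k$ and $c$ otherwise. The mean is $\mu\le(k+1)c$.

On the support, $x_1\le g(c)+1/k$. By (2), agent 2's allocation varies by at most $1/k$ over her bids $v_2\ge k$. Since $x_1+x_2\le1$ at all such bids, on the support we have
$$x_2\le 1-g(v_1)+1/k\le1-g(c)+1/k.$$
The mechanism's welfare is therefore at most $(1+2/k)\mu$.

A designer who knows $c$ can offer the item to agent 1 at price $2c$, and give it to agent 2 for free if agent 1 declines. This is DSIC and has welfare $kc+(1-1/k)\mu\ge(2-2/k)\mu$. The ratio of the two bounds tends to 2 as $k$ grows. ∎

### 4.3 Comparison with Bayesian mechanisms

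A BIC mechanism satisfies (2) only on average over the other agents, and its averaged allocations need not be jointly feasible. The following lemma, proved in Appendix C, bounds the resulting loss. Let $\gamma=1-1/e$.

**Lemma 4.1.** *In an ordinal environment, let $x^*(u_1,\dots,u_n)\in\mathcal X$. Let each $w_i$ be a function of $u_i$ with $0\le w_i\le\mathbf E[x_i^*\mid u_i]$. Then $\mathbf E\rho(w)\ge\gamma\sum_i\mathbf E w_i$.*

Call a rule $x$ *covering* if it always allocates $f(N)$ in total and satisfies (4) at every clock position, with price $p$, for every feasible $z$ that is supported on active agents and has $z_i\le B_i/p$. The clinching auction is covering by Proposition 4.1.

**Theorem 4.3.** *In an ordinal environment with i.i.d. values, every covering rule has welfare at least $\frac\gamma3\mathrm{OPT}^{\mathrm B}$. In particular, with public budgets the clinching auction is a 4.75-approximation to $\mathrm{OPT}^{\mathrm B}$.*

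*Proof.* Let $x$ be covering. Let $a_i(u)$ be agent $i$'s expected allocation at quantile $u$ in some BIC mechanism. Fix $q\in(0,1]$, and let $Z_i$ and $X_i$ be the averages of $a_i$ and $\bar x_i$ over $(0,q]$. By Lemma 3.1 it suffices to prove $\gamma\sum_iZ_i\le3\sum_iX_i$.

Replace $a_i$ by $Z_i$ on $(0,q]$. These are still the expected allocations of a feasible $x^*$, obtained by redrawing within $(0,q]$ every quantile that falls there.

Fix $s>q$ and let $b_i=B_i/V(s)$. Then $Z_i-a_i(s)\le b_i$ by (2), and $\bar x_i(s)\le X_i$. Let $w_i=\min\{a_i(u_i),b_i\}$ if $u_i\le s$ and this minimum exceeds $X_i/\gamma$. Otherwise let $w_i=0$.

Apply (4) at $\theta(s)$ to a feasible $z\le w$ with $z(N)=\rho(w)$. Since $x_i(\theta(s))$ is independent of $u_i$, Lemma 4.1 gives
$$S_x(s)\ge\mathbf E\rho(w)-\sum_i\Pr[w_i>0]\,X_i\ge\sum_i\int_0^s\big(\gamma\min\{a_i(u),b_i\}-X_i\big)^+du. \tag{6}$$

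Now define a rule, directly in terms of quantiles, by
$$d_i(u)=\big(\min\{\gamma a_i(u),\,\gamma Z_i-X_i\}-X_i\big)^+.$$
Suppose $u\le s$ and $d_i(u)>d_i(s)$. Then $d_i(u)\le\gamma a_i(u)-X_i$ and $d_i(u)\le\gamma Z_i-2X_i$. The minimum defining $d_i(s)$ must be its first term, so $d_i(s)\ge\gamma a_i(s)-X_i$. Hence $d_i(u)-d_i(s)\le\gamma b_i-X_i$.

Thus $d_i(u)-d_i(s)$ is always at most the integrand in (6), and $S_d(s)\le S_x(s)$ for every $s>q$. Also $Q_d(1)\le f(N)=Q_x(1)$. Lemma 3.1 now gives
$$\sum_i(\gamma Z_i-2X_i)\le Q_d(q)/q\le Q_x(q)/q=\sum_iX_i.\qquad∎$$

## 5 Welfare approximation for cardinal environments

In this section we draw prices from the bids, optimize an allocation for artificial i.i.d. *labels*, and then hand those labels to the agents. We describe a DSIC auction and note the changes needed for its *Bayesian variant*.

Let $L=\lfloor\log_2n\rfloor+1$. Set $s_0=0$, $s_l=2^{l-1}/n$ for $1\le l<L$, and $s_L=s_{L+1}=1$. A *random label* equals $l\in\{1,\dots,L\}$ with probability $s_l-s_{l-1}$. Put $\lambda_l=n(s_l-s_{l-1})$. Then $\lambda_1=1$ and $\lambda_l\ge2^{l-2}$, so $\sum_l1/\lambda_l\le3$.

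**Definition 5.1 (Plan).** A *plan* $\phi$ maps label profiles $\ell$ to $\mathcal X$. Its *increments* are
$$\Delta_{il}(\ell_{-i})=\phi_i(l,\ell_{-i})-\phi_i(l+1,\ell_{-i}),\qquad\text{where }\phi_i(L+1,\cdot)=0.$$
The plan is *admissible* at prices $t_1\ge\dots\ge t_L\ge 0$ if always $\Delta_{il}\ge0$ and $\sum_lt_l\Delta_{il}\le B_i$. Agent $i$'s *charge* is $\sum_{l\ge\ell_i}t_l\Delta_{il}$.

In the Bayesian variant, admissibility and charges use the expectations $\mathbf E\Delta_{il}$ over i.i.d. random labels. In both variants we write $z_l(\phi)=\sum_i\mathbf E\Delta_{il}$.

**Definition 5.2 (Label Matching).** Suppose some of the agents are placed in disjoint groups $1,\dots,L$, of sizes $m_1,\dots,m_L$. Draw as many i.i.d. random labels as there are agents, and let $D_l$ be the number equal to $l$. Assign the labels to the agents uniformly at random, subject to maximizing the number of agents whose label equals their group.

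After a reweighting, the labels that an agent faces do not depend on her own group.

**Lemma 5.1.** *Let agent $i$ be in group $l$. Let $\ell$ be the result of label matching, and let $\ell'$ be its result on the other $n-1$ agents alone, with the same label distribution. For every function $\psi$,*
$$\mathbf E\Big[\mathbf 1[\ell_i=l]\,\frac{\max\{m_l,D_l\}}{\lambda_l}\,\psi(\ell_{-i})\Big]=\mathbf E\,\psi(\ell').$$

*Proof.* Given $D$, an assignment is maximal exactly when it matches $\min\{m_k,D_k\}$ agents in each group $k$. So $\ell_i=l$ with probability $\min\{m_l,D_l\}/m_l$. Multiplied by the weight, this is $D_l/\lambda_l$.

Given also that $\ell_i=l$, the others receive a uniformly random maximal assignment of the counts $D'$ obtained by removing one label $l$. Finally, the multinomial probability of $D$ in $n$ draws, multiplied by $D_l/\lambda_l$, is the probability of $D'$ in $n-1$ draws. ∎

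Let $v_{(j)}$ be the $j$th highest bid, or 0 if $j>n$. Define blocks of ranks $I_l=\{2^{l+1}+1,\dots,2^{l+2}\}$ for $l=1,\dots,L$.

**Definition 5.3 (Stratified Sampling Auction).**

1. Rank the agents by bid. Draw $K_l\in I_l$ independently and uniformly, and set $t_l=v_{(K_l)}$. Group $l$ consists of the agents ranked strictly between $K_{l-1}$ and $K_l$, where $K_0=0$.
2. A grouped agent of rank $j$ is *eligible* unless some $K_l<j$ is last in its block or some $K_l>j$ is first in its block.
3. Let $c_l=\sum_{k\le l}2^kt_k$. Among plans admissible at $t$, let $\phi^1$ maximize $\sum_lz_l$ and let $\phi^2$ maximize $\sum_lz_lc_l$, choosing as a function of $t$ only. Set $\phi=\frac14\phi^1+\frac34\phi^2$.
4. Run label matching. An eligible agent in group $l$ who receives label $l$ gets her allocation and charge under $\phi$, both multiplied by $\max\{m_l,D_l\}/(13\lambda_l)$. All other agents get and pay nothing.
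5. Output the expectation of these allocations and payments over all random choices.

**Lemma 5.2.** *The auction is feasible, respects the budgets, and is DSIC. The Bayesian variant is feasible, respects the budgets, and is BIC for every $F$.*

*Proof.* We have $m_1\le7$ and $m_l\le3\cdot2^l$ for $l\ge2$, so $m_l\le12\lambda_l$. Using $(b-12)^+\le(b-1)^2/3$ and $\mathrm{Var}\,D_l\le\lambda_l$,
$$\mathbf E\max_l\frac{\max\{m_l,D_l\}}{\lambda_l}\le12+\frac13\sum_l\frac1{\lambda_l}\le13.$$
So the allocation in Step 4 is at most a point of $\mathcal X$ times a scalar of mean at most 1. Its expectation is in $\mathcal X$ by convexity and downward closure.

For incentives, fix the bids and relative order of the agents other than $i$, and suppose that $i$ has rank $j$. Let $J$ range over the vectors in which each $J_l$ is an element of $I_l$ other than the last. The map $K_l=J_l+\mathbf 1[J_l\ge j]$ is a bijection from these vectors to the draws at which $i$ is eligible.

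Under this bijection, $t_l$ is the $J_l$th highest bid of the other agents. The prices, the plan, and the others' groups therefore depend on $J$ and not on $j$. Agent $i$'s group is at most $l$ exactly when $j\le J_l$. By Lemma 5.1, her allocation and payment are
$$\frac1{13\prod_l|I_l|}\sum_J\ \sum_{l:\,j\le J_l}\mathbf E\big[\Delta_{il}(\ell')\big]\cdot(1,\,t_l), \tag{7}$$
where the law of $\ell'$ does not depend on $j$.

If she bids truthfully, then $j\le J_l$ implies $v_i\ge t_l$, and $j>J_l$ implies $v_i\le t_l$. She thus buys every profitable increment and no unprofitable one. Her payment lies in $[0,B_i]$ by admissibility.

For the Bayesian variant, fix only the multiset of the others' types. Their identities are uniformly permuted, so $\ell'$ is exchangeable with multinomial counts. It is therefore i.i.d. Then (7) holds with the expected increments, and the same argument applies. ∎

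To bound the welfare we pass through a quantity that depends only on the sorted values. Let $T_l=\sum_{j\le2^{l+1}}v_{(j)}$. Let $\Gamma$ be the maximum of $\sum_lz_l(\phi')T_l$ over plans $\phi'$ admissible at the prices $\bar t_l=v_{(2^{l+1}+1)}$. Since $t_l\le\bar t_l$, these plans are admissible at every draw $t$.

**Lemma 5.3.** *In either variant, the auction's welfare is at least $\frac{0.288}{104\,n}\,\mathbf E\Gamma$.*

*Proof.* With probability $\prod_l(1-2^{-l})>0.288$, independently of the values, no $K_l$ is first or last in its block. Then every grouped agent is eligible. Condition on such a $K$ and on the sorted values.

Each agent has each rank with probability $1/n$, and given her rank, $\ell'$ is i.i.d. as above. By Lemma 5.1 the conditional welfare is $\frac1{13n}\sum_lz_l(\phi)H_l$, where $H_l$ is the total value in groups $1,\dots,l$.

The top four ranks are in group 1. For $k\ge2$, the $2^k-1$ unsampled ranks of $I_{k-1}$ have value at least $t_k$ and count toward $H_k$. Hence
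$$H_l\ge\max\{T_1,\tfrac34c_l\}.$$
In the other direction, the values in $I_1$ sum to at most $T_1$, and those in $I_k$, for $k\ge2$, sum to at most $2^{k+1}t_{k-1}$. Hence $T_l\le2T_1+4c_l$.

For every admissible $\phi'$, the choice of $\phi$ now gives
$$\sum_lz_l(\phi)H_l\ge\sum_lz_l(\phi')\Big(\tfrac14T_1+\tfrac9{16}c_l\Big)\ge\tfrac18\sum_lz_l(\phi')T_l.\qquad∎$$

**Lemma 5.4.** *We have $\mathbf E\Gamma\ge\frac n{2(1+e)}\mathrm{OPT}$. In the Bayesian variant the same holds for $\mathrm{OPT}^{\mathrm B}$.*

*Proof.* Let $\Phi(s)=\int_0^sV$. Let $G_l$ be the event that at most $2^{l+1}$ agents have quantile at most $s_{l+1}$. On $G_l$ we have $\bar t_l\le V(s_{l+1})$, and $T_l$ includes the values of all those agents.

Given that a particular agent is one of them, $G_l$ has probability at least $1/2$. This is Markov's inequality if $l<L-1$, and otherwise $G_l$ always holds. Therefore
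$$\mathbf E\big[T_l\mathbf 1_{G_l}\big]\ge\tfrac n2\,\Phi(s_{l+1}). \tag{8}$$

Take any mechanism in the benchmark class. Let $\hat\phi(\ell)$ be its expected allocation given that $u_j\in(s_{\ell_j-1},s_{\ell_j}]$ for all $j$. Averaging (1) over adjacent intervals and telescoping shows that the increments of $\hat\phi$ are nonnegative and satisfy
$$\sum_{l<L}V(s_{l+1})\Delta_{il}\le B_i.$$
In the Bayesian variant this holds for the expected increments.

Delete the increments of every level $l$ at which $G_l$ fails. In the Bayesian variant, do so by scaling down each agent's allocation by a factor depending on her own label. The resulting plan is feasible by downward closure. It is admissible at $\bar t$, because $\bar t_l\le V(s_{l+1})$ at the remaining levels and $\bar t_L=0$. By (8),
$$\mathbf E\Gamma\ge\tfrac n2\sum_lz_l(\hat\phi)\,\Phi(s_{l+1}). \tag{9}$$

Next let $b_i=\min\{\max_{x\in\mathcal X}x_i,\ B_i/V(s_1)\}$. Consider the plan that gives $b_i$ to agent $i$ when she alone has label 1, and otherwise gives her nothing. It is admissible on $G_1$. Since $(1-1/n)^{n-1}\ge1/e$, (8) gives
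$$\mathbf E\Gamma\ge\tfrac n{2e}\,\Phi(s_1)\sum_ib_i. \tag{10}$$

Finally, let $a_i(u)$ be agent $i$'s expected allocation at quantile $u$ in the benchmark mechanism. On $(s_l,s_{l+1}]$, for $l\ge1$, it is at most its average over the preceding interval. On $(0,s_1]$ it is at most its average there plus $b_i$, by (2). So the benchmark mechanism's welfare is at most
$$\sum_lz_l(\hat\phi)\,\Phi(s_{l+1})+\Phi(s_1)\sum_ib_i.$$
By (9) and (10), this is at most $\frac{2(1+e)}n\mathbf E\Gamma$. ∎

Since $208(1+e)/0.288<2700$, Lemmas 5.2–5.4 give the following. We have not tried to optimize the constant.

**Theorem 5.1.** *For every cardinal environment, all public budgets, and i.i.d. values, the stratified sampling auction is a prior-independent DSIC 2700-approximation to $\mathrm{OPT}$. Its Bayesian variant is a prior-independent BIC 2700-approximation to $\mathrm{OPT}^{\mathrm B}$.*

## A Properties of the clinching auction

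*Proof of Proposition 4.1.* Active agents claim 1 while $p\le\min_iB_i$. After that, between departures, the integrals $U_i=\int_0^px_i$ solve the Lipschitz system $U_i'=f(N)-\rho(0,y_{-i})$. So the process is well defined.

Let $\sigma_T=f(T)+y(N\setminus T)-f(N)$. Initially every $\sigma_T\ge0$. By (P1),
$$y_i-x_i\le\sigma_T\qquad\text{whenever } i\notin T.$$
A departure lowers $y_i$ to $x_i$, so it cannot make $\sigma_T$ negative. Between departures, $y_i'$ is almost everywhere either $0$ or $-(y_i-x_i)/p$. Thus $\sigma_T'\ge0$ almost everywhere on the set where $\sigma_T<0$, and again $\sigma_T$ cannot become negative. By (P1), $\rho(y)=f(N)$ at all times.

It follows that $x_i=\rho(y)-\rho(0,y_{-i})\le y_i$. Hence claims never rise and holdings never fall. Also $px_i-U_i\le B_i$ for every active agent, so budgets are respected.

By (P2), there is a feasible $z'\le y$ with $z'(N)=f(N)$, and every such $z'$ has $z'\ge x$. At the end $x=y$, so the final allocation is feasible with total $f(N)$.

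An agent's bid determines only when she leaves. Bidding truthfully buys every increment priced below her value and none priced above it. So the auction is DSIC.

For (4), raise $z$ to such a $z'$ at position $\theta$. The left side of (4) is at most $f(N)$ minus the total current holdings. This is exactly what the active agents have yet to receive, which is the right side. ∎

## B Welfare approximation with private budgets

Here agents report both values and budgets. The auction rests on a market-clearing allocation, a polymatroid analogue of the uniform price auction of Dobzinski and Paes Leme (2014).

At clock position $\theta$ with price $p$, let $c_i(\theta)=\min\{1,2B_i/p\}$. Let $w_i(\theta)=c_i(\theta)$ if $i$ is active, and $w_i(\theta)=0$ otherwise. The room $h_i(\theta)=h_i(w(\theta))$ is nondecreasing in $\theta$ and does not depend on agent $i$'s report.

**Definition B.1 (Half-room Auction).** By position $\theta$, agent $i$ has been offered a total quantity $h_i(\theta)/2$. She buys each increment at the current price, until the clock passes her type or her budget is spent. Tags are drawn once, and the realized payments are charged.

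**Theorem B.1.** *In every ordinal environment, the half-room auction is feasible, and reporting both value and budget truthfully is a dominant strategy. For every budget vector and i.i.d. values, it is a $6e/(e-1)<9.5$ approximation to $\mathrm{OPT}^{\mathrm B}$.*

*Proof.* Each agent receives her best affordable purchase from a price schedule that she cannot influence. This gives truthfulness. Define the rule
$$g_i(\theta)=\sup_{\theta'\le\theta}\min\{h_i(\theta'),c_i(\theta')\}.$$
We show that her purchase $x_i$ lies between $g_i(\theta_i)/2$ and $g_i(\theta_i)$, and that $g$ is feasible and covering. Theorem 4.3 then completes the proof.

*The purchase.* For $\theta'\le\theta_i$, the quantity $\min\{h_i(\theta'),c_i(\theta')\}/2$ is offered by position $\theta'$ and costs at most $B_i$. This gives the lower bound.

For the upper bound, let $p'$ be the infimum price among positions $\theta'\le\theta_i$ with $h_i(\theta')\ge x_i$. She buys at least $x_i/2$ at prices of at least $p'$. Hence $x_i\le\min\{1,2B_i/p'\}$, and continuity of $c_i$ in the price gives $x_i\le g_i(\theta_i)$.

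*Feasibility.* Choose any $\theta_i'\le\theta_i$ and let $z_i=\min\{h_i(\theta_i'),c_i(\theta_i')\}$. Insert the coordinates of $z$ in decreasing order of $\theta'_i$. Each predecessor $j$ of $i$ has $z_j\le w_j(\theta'_i)$, so by (3) inserting $z_i$ raises $\rho$ by exactly $z_i$. Thus $\rho(z)=z(N)$ and $z\in\mathcal X$. As $\mathcal X$ is closed, $g$ is feasible.

*Covering.* Run the clock downward to $\theta$ from above all types, and track $\rho(w)$. When agent $i$ enters, $\rho$ rises by $\min\{c_i,h_i\}$. Between entries, by (P3) and (3), it rises no faster than the sum of the $c_i$ of active agents with $c_i<h_i$.

Credit these increases to the corresponding agents. As the clock falls, $c_i$ grows and $h_i$ shrinks, so agent $i$'s total credit is at most $\min\{g_i(\theta_i),w_i(\theta)\}$. Therefore
$$\rho(w(\theta))\le\sum_i\min\{g_i(\theta_i),w_i(\theta)\}. \tag{11}$$
At the lowest clock position, (11) and feasibility show that $g$ allocates $f(N)$.

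Now write $w=w(\theta)$ and take a feasible $z\le w$. Raise it to $z'$ as in (P2). By (P2) and (3),
$$z_i'\ge\min\{h_i(\theta),w_i\}=\min\{g_i(\theta),w_i\}.$$
Together with (11), this gives
$$\sum_i(z_i-g_i(\theta))^+\le\rho(w)-\sum_i\min\{g_i(\theta),w_i\}\le\sum_i(g_i(\theta_i)-g_i(\theta))^+.$$
Every $z$ in the definition of covering satisfies $z\le w$, so $g$ is covering. ∎

## C Missing Proofs

*Proof of Lemma 4.1.* We first show that for every $z\in\mathcal X$ and $y\ge0$,
$$\sum_i(z_i-h_i(y))^+\le\rho(y). \tag{12}$$
Let $T=\{i:z_i>h_i(y)\}$. By (P3),
$$z(T)\le\rho(y+\mathbf 1_T)\le\rho(y)+\sum_{i\in T}h_i(y),$$
which gives (12).

Let $w^t$ keep each coordinate of $w$ independently with probability $t$, setting the others to zero. Let $R(t)=\mathbf E\rho(w^t)$. By (3),
$$R'(t)=\sum_i\mathbf E\min\{w_i,h_i(w^t)\}=\sum_i\mathbf Ew_i-\sum_i\mathbf E(w_i-h_i(w^t))^+.$$

Since $h_i(w^t)$ is independent of $u_i$, we may evaluate $w_i$ in the last sum at an independent copy $u'$ of the quantiles. By Jensen's inequality and (12), that sum is at most
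$$\mathbf E\sum_i(x_i^*(u')-h_i(w^t))^+\le R(t).$$
Thus $R'\ge\sum_i\mathbf Ew_i-R$ and $R(0)=0$. It follows that $R(1)\ge(1-1/e)\sum_i\mathbf Ew_i$. ∎
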